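# A Short Proof that Marginalized Operators Strictly Generalize Multi-step Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Tang, Rowland, Munos and Valko (2022): every multi-step off-policy evaluation operator is a marginalized operator, and the inclusion between the two contractive classes is strict for some problems and an equality for others. The inclusion follows from linearity, for arbitrary history-dependent traces. Strictness is witnessed by the Bellman update with step size $1/2$ on two states, and equality holds on one state. We also show that this half-step update decides the comparison for every finite problem. The classes coincide exactly when the discount factor is positive and the behavior policy can return to each state-action pair.

## 1 Introduction

Off-policy evaluation asks for the value of a target policy when the available trajectories come from another policy. Many methods correct a current estimate by a weighted sum of Bellman errors, and differ in how they choose the weights.

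*Multi-step* operators weight an error by a product of trace coefficients along the trajectory leading to it (Precup et al., 2000; Munos et al., 2016). *Marginalized* importance sampling instead attaches weights to the states or state-action pairs visited (Liu et al., 2018; Xie et al., 2019). Tang et al. (2022) connected the two approaches through marginalized operators. Their main result is that these operators strictly generalize multi-step operators. It consists of their Proposition 2, Corollary 1 and Proposition 3, and is accompanied by a contraction formula, their Proposition 1.

We reprove all four statements at full strength, keeping their numbering (Section 3). The main simplification is in the comparison of the two classes. The original proof separates them by following products of traces through several time steps, and solves equations involving such products to obtain equality. We look only at the first Bellman error, whose coefficient in a multi-step operator is always $1$. Traces can offset that coefficient only if the trajectory returns to its start. This observation also leads to an exact criterion for equality (Section 4). The whole proof of the main result is Appendix A, and it uses no earlier result about these operators.

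We consider only the operators in expectation. The results of Tang et al. (2022) on variance, linear programs and weight estimation are outside our scope.

## 2 Background

### 2.1 Markov decision processes

A problem is a tuple $T=(p,r,\pi,\mu,\gamma)$ of transition probabilities, mean rewards, a target policy, a behavior policy and a discount factor $\gamma\in[0,1)$. As in Tang et al. (2022), the support of $\mu$ contains that of $\pi$, and Q-functions are vectors indexed by the finite set $\mathcal Z=\mathcal X\times\mathcal A$ of state-action pairs.

Let $P^\pi$ be the transition matrix on $\mathcal Z$ under $\pi$. The Bellman operator $\mathcal T^\pi Q=r+\gamma P^\pi Q$ is a $\gamma$-contraction with fixed point $Q^\pi$. The Bellman error of $Q$ is

$$\Delta_Q=\mathcal T^\pi Q-Q=r-(I-\gamma P^\pi)Q .$$

Since $I-\gamma P^\pi$ is invertible, every vector in $\mathbb R^{\mathcal Z}$ is the Bellman error of some $Q$.

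### 2.2 Multi-step off-policy evaluation

Write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation over a trajectory $(z_t)_{t\ge0}$ generated by $\mu$ from $z_0=z$. A *trace coefficient* $c_t$ is any real function of the history $(z_0,\dots,z_t)$. Put $C_0=1$ and $C_t=c_1\cdots c_t$. The multi-step operator is

$$\mathcal R^cQ(z)=Q(z)+L^c_z(\Delta_Q),\qquad L^c_z(f)=\mathbb E_z\Big[\sum_{t\ge0}\gamma^tC_t\,f(z_t)\Big]. \tag{1}$$

We require only that $\mathcal R^cQ$ be defined and finite for every $Q$. This is condition (C.1) of Tang et al. (2022).

### 2.3 Marginalized off-policy evaluation

The discounted visitation distribution is $d^\mu_z(y)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_z(z_t=y)$. Given real *TD weights* $w_z(y)$, put $d^w_z(y)=w_z(y)\,d^\mu_z(y)$. The marginalized operator is

$$\mathcal M^wQ(z)=Q(z)+\frac1{1-\gamma}\sum_{y\in\mathcal Z}d^w_z(y)\,\Delta_Q(y). \tag{2}$$

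**Remarks on notation.** The vector $\delta_z$ is the indicator of $z$. Contraction refers to the norm $\|\cdot\|_\infty$. We write $\mathsf R(T)$ for the set of contractive multi-step operators of $T$, and $\mathsf M(T)$ for the set of contractive marginalized operators.

## 3 Comparing Marginalized and Multi-step Operators

We first record the contraction rate, then state the inclusion, and finally ask whether it is strict.

### 3.1 Contraction of the marginalized operator

**Proposition 1.** For all TD weights $w$, we have $\mathcal M^wQ^\pi=Q^\pi$. Define

$$E^w_z=(1-\gamma)\delta_z+\gamma(P^\pi)^\top d^w_z-d^w_z,\qquad \eta^w_z=\frac{\|E^w_z\|_1}{1-\gamma}.$$

Then, for all $Q_1,Q_2$ and $z$,

$$|\mathcal M^wQ_1(z)-\mathcal M^wQ_2(z)|\le\eta^w_z\,\|Q_1-Q_2\|_\infty .$$

In particular, $\mathcal M^w$ is contractive if $\max_z\|E^w_z\|_1<1-\gamma$.

Here $E^w_z/(1-\gamma)$ is just the vector of coefficients of $Q$ in Eqn (2). The calculation is that of Tang et al. (2022), and we include it for completeness. The remaining proofs do not use it.

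### 3.2 Multi-step operators as special cases

**Proposition 2.** Given any traces $c$, Markovian or not, define

$$w^c_z(y)=\frac{1-\gamma}{d^\mu_z(y)}\,\mathbb E_z\Big[\sum_{t\ge0}\gamma^tC_t\,\mathbb I[z_t=y]\Big]$$

when $d^\mu_z(y)>0$, and $w^c_z(y)=0$ otherwise. Then $\mathcal M^{w^c}=\mathcal R^c$.

**Corollary 1.** For every problem $T$, we have $\mathsf R(T)\subseteq\mathsf M(T)$.

Up to normalization, the weights $w^c_z$ are the coordinates of the linear functional $L^c_z$. The original proof divides one resolvent entrywise by another for Markovian traces, and then treats non-Markovian traces through products of transition matrices. Expanding $L_z^c$ in coordinates covers all traces at once.

**Related work on linear representations.** Viewing a multi-step update as a linear map applied to the Bellman error is standard. See Munos et al. (2016), and Bacon and Precup (2016) for the interpretation as preconditioning. The closest argument is that of Daley et al. (2023), who write history-dependent updates as a series of matrices, one for each time step. We use the same linearity without splitting by time. The interpretation of $w^c$ as a conditional expectation is due to Tang et al. (2022), following Rowland et al. (2020).

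### 3.3 Strict inclusion and equality

Let $T_n$ be the chain with states $1,\dots,n$ and a single action, in which state $i$ moves to $\max(i-1,1)$. The rewards and the discount factor $\gamma\in(0,1)$ are arbitrary.

**Proposition 3.** Both strict inclusion and equality occur:

$$\text{(i)}\ \ \mathsf R(T_2)\subsetneq\mathsf M(T_2),\qquad\qquad \text{(ii)}\ \ \mathsf R(T_1)=\mathsf M(T_1).$$

The witness for (i) is the *half-step operator*

$$\mathcal HQ=Q+\tfrac12\Delta_Q=\tfrac12\big(Q+\mathcal T^\pi Q\big). \tag{3}$$

In $T_2$, state $2$ is never revisited. Every multi-step update therefore discards the old value $Q(2)$, whereas $\mathcal H$ keeps half of it. In $T_1$, the same Bellman error occurs at times $0$ and $1$, so the single coefficient $c_1$ can give it any total weight.

For comparison, Tang et al. (2022) prove (i) on a chain with five states and two actions, using hand-chosen weights and a computed contraction rate of $0.89$ at $\gamma=0.8$. For (ii), they match products of three trace coefficients on a two-state cycle. The argument here needs no numerical estimate, and its only equation is linear in one unknown. We know of no other earlier proof of this proposition.

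**Related ideas.** Averaging an operator with the identity is the classical Krasnosel'skii–Mann relaxation. For on-policy returns with time-dependent weights, Daley et al. (2024) note that the weight of the first TD error acts as a step size, and distinguish *linear* returns from *affine* returns, where that weight is $1$. We use this distinction to separate $\mathcal H$ from all history-dependent traces.

## 4 Understanding the Gap Between the Two Classes

This section goes beyond the main result and is not needed to prove it.

### 4.1 An exact criterion for equality

Call a pair $z$ *revisitable* if $\mathbb P_z(z_t=z)>0$ for some $t\ge1$. The next result shows that the two examples above reflect the general situation. Its proof is in Appendix B.

**Proposition 4.** For any problem $T$, the following are equivalent.

- (a) $\mathsf R(T)=\mathsf M(T)$.
- (b) The half-step operator $\mathcal H$ is a multi-step operator.
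- (c) $\gamma>0$ and every state-action pair is revisitable.

Under (c), every marginalized operator, contractive or not, is a multi-step operator.

**Remarks on negative traces.** If all $c_t\ge0$, then $L^c_z(\delta_z)\ge1$, whereas $\mathcal R^c=\mathcal H$ requires $L^c_z(\delta_z)=\frac12$. With nonnegative traces, the inclusion is therefore strict for every problem. Any example of equality must use negative traces, which the definition of Tang et al. (2022) allows.

### 4.2 Connections to the original constructions

**Regenerating traces.** Tang et al. (2022) explain strictness by the fact that a product of traces cannot recover from zero. Their mechanism is already visible in $T_3$. Modify $\mathcal T^\pi$ by adding $\frac12\Delta_Q(1)$ to its value at state $3$. The result is a marginalized operator, since $d^\mu_3(1)>0$. It contracts at rate $\gamma+\frac12(1-\gamma)$, since $\Delta_Q(1)=r(1)-(1-\gamma)Q(1)$. Matching traces would need $L^c_3(\delta_2)=\gamma c_1=0$, which forces $L^c_3(\delta_1)=0$ instead of $\frac12$.

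**Positive weights.** An auxiliary lemma in their Appendix A states that all strictly positive contractive weights arise from traces. This needs an extra hypothesis, such as $w_z(z)=1$. In $T_2$, the weights $w\equiv\frac12$ give the contraction $Q\mapsto\frac12(Q+Q^\pi)$. Its value at state $2$ depends on $Q(2)$, so it is not a multi-step operator. Their Proposition 3 does not rely on this lemma.

**The two-state cycle.** Their construction for equality sets $c_1=1$ and $c_4=0$. The two Bellman errors then have coefficients $1+\gamma^2c_2$ and $\gamma+\gamma^3c_2c_3$. This family misses the pair $(1,0)$, which corresponds to $\mathcal T^\pi$. Their conclusion for the cycle is nevertheless correct when $\gamma>0$, by Proposition 4.

## 5 Conclusion

Multi-step operators are marginalized operators because their corrections are linear in the Bellman error. The converse can fail because they give the first error coefficient $1$. For positive discount factors, it fails exactly when some state-action pair cannot be revisited, and the half-step Bellman operator witnesses every such failure.

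## Appendix A: Proof of the main result

**Proposition 1** (fixed point and contraction rate).

*Proof.* The fixed point claim holds because $\Delta_{Q^\pi}=0$. Collecting the terms in $Q$ in Eqn (2) gives

$$(1-\gamma)\,\mathcal M^wQ(z)=(d^w_z)^\top r+(E^w_z)^\top Q .$$

Subtract this identity for $Q_1$ and $Q_2$, and use $|u^\top v|\le\|u\|_1\|v\|_\infty$. ∎

**Proposition 2 and Corollary 1** ($\mathcal R^c=\mathcal M^{w^c}$, and hence $\mathsf R(T)\subseteq\mathsf M(T)$).

*Proof.* Every vector is a Bellman error, so the linear functional $L^c_z$ is defined on all of $\mathbb R^{\mathcal Z}$. We have $L^c_z(\delta_y)=d^{w^c}_z(y)/(1-\gamma)$. This is the definition of $w^c$ when $d^\mu_z(y)>0$. Otherwise both sides vanish, because $\gamma^t\,\mathbb I[z_t=y]=0$ almost surely for every $t$. By linearity,

$$L^c_z(\Delta_Q)=\sum_yL^c_z(\delta_y)\,\Delta_Q(y)=\frac1{1-\gamma}\sum_yd^{w^c}_z(y)\,\Delta_Q(y).$$

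Thus Eqns (1) and (2) define the same operator, and the corollary follows. ∎

**Proposition 3** (strict inclusion for $T_2$, equality for $T_1$).

*Proof.* (i) In every problem, $\mathcal H\in\mathsf M(T)$. Indeed, $\mathcal H$ contracts at rate $(1+\gamma)/2$ by Eqn (3). It has the form (2) with $d^w_z=\frac{1-\gamma}2\delta_z$, and such weights exist because $d^\mu_z(z)>0$.

In $T_2$, the error $\Delta_Q(1)$ does not depend on $Q(2)$. Hence, for any traces, neither does

$$\mathcal R^cQ(2)=r(2)+\gamma Q(1)+\sum_{t\ge1}\gamma^tC_t\,\Delta_Q(1).$$

But $\mathcal HQ(2)=\frac12\big(Q(2)+r(2)+\gamma Q(1)\big)$ does. So $\mathcal H\notin\mathsf R(T_2)$.

(ii) In $T_1$, every marginalized operator has the form $Q\mapsto Q+k\Delta_Q$ for a real number $k$. Take $c_1=(k-1)/\gamma$ and $c_t=0$ for $t\ge2$. Then

$$\mathcal R^cQ=Q+(1+\gamma c_1)\Delta_Q=Q+k\Delta_Q .$$

So $\mathsf M(T_1)\subseteq\mathsf R(T_1)$, and Corollary 1 gives equality. ∎

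## Appendix B: Proof of the equality criterion

**Proposition 4** (equivalence of (a), (b) and (c)).

*Proof.* (a) ⇒ (b). We showed in Appendix A that $\mathcal H\in\mathsf M(T)$.

(b) ⇒ (c). Suppose $\mathcal R^c=\mathcal H$, and fix $z$. Choosing $Q$ with $\Delta_Q=\delta_z$ gives $L^c_z(\delta_z)=\frac12$. If $\gamma=0$ or $z$ is not revisitable, only the term $t=0$ contributes to $L^c_z(\delta_z)$. It then equals $1$, a contradiction.

(c) ⇒ (a). Fix any weights $w$. Traces may depend on $z_0$, so we construct them separately for each starting pair $z$. Put $b_t(y)=\gamma^t\,\mathbb P_z(z_t=y)$. We first find nonzero numbers $g_t(y)$, with $g_0\equiv1$ and all but finitely many equal to $1$, such that

$$\sum_{t\ge0}b_t(y)\,g_t(y)=\frac{d^w_z(y)}{1-\gamma}\qquad\text{for every }y. \tag{4}$$

If $d^\mu_z(y)=0$, take $g_t(y)=1$ for all $t$; both sides vanish.

Otherwise $y$ is reachable from $z$ and revisitable, so there are times $1\le s<u$ with $b_s(y)>0$ and $b_u(y)>0$. Set $g_t(y)=1$ for $t\notin\{s,u\}$. Eqn (4) now prescribes the value of $b_s(y)g_s(y)+b_u(y)g_u(y)$. Every real number is a sum of two nonzero real numbers, so there is a solution with both $g_s(y)$ and $g_u(y)$ nonzero.

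Finally, define $c_t=g_t(z_t)/g_{t-1}(z_{t-1})$ for $t\ge1$. This is the telescoping device that Tang et al. (2022) apply to positive weights, here with time-dependent values. Then $C_t=g_t(z_t)$ is bounded, so Eqn (1) converges absolutely. By Eqn (4),

$$L^c_z(\Delta_Q)=\sum_y\sum_{t\ge0}b_t(y)\,g_t(y)\,\Delta_Q(y)=\frac1{1-\gamma}\sum_yd^w_z(y)\,\Delta_Q(y).$$

Hence $\mathcal R^c=\mathcal M^w$. Since $w$ was arbitrary, this proves the last assertion of the proposition and, with Corollary 1, statement (a). ∎
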